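\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\ci{\perp\!\!\!\perp}
\newcommand{\Ex}{\mathbb{E}}

\title{A Short Proof of Identifiability in Entropic Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of telling cause from effect for two variables with $n$
states each. Kocaoglu, Dimakis, Vishwanath and Hassibi proved that if $Y=f(X,E)$
for a generic function $f$, then for almost all distributions of $X$ and $E$, a
model in the reverse direction needs an exogenous variable with at least $n(n-1)$
states. We give a self-contained proof that takes less than a page. In place of
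the original analysis of the monomials of a polynomial, we apply Bayes' rule in
two extreme cases. In each case the observation $Y$ leaves no doubt about $X$, and
the two inferences differ at exactly one value of $Y$. Subtracting the two cases
excludes the linear relation that a small reverse model would impose. The same
argument allows unequal alphabets and raises the bound to $n(n-1)+1$, which is the
exact value.
\end{abstract}

\section{Introduction}

In the structural equation approach to causality \cite{Pearl}, the statement that
$X$ causes $Y$ is expressed as $Y=f(X,E)$, with an unobserved variable $E$
independent of $X$. Every joint distribution on finite alphabets can be written in
this form, and also in the reverse form $X=g(Y,\tilde E)$. Observations can
therefore reveal the direction only if the class of models is restricted.

One restriction is that the noise be additive, which \cite{Peters} studies for
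discrete data. Entropic causal inference, introduced by Kocaoglu, Dimakis,
Vishwanath and Hassibi \cite{KDVH}, asks instead that $E$ have small R\'enyi
entropy. Their main result \cite[Theorem~1]{KDVH} concerns $H_0$, the logarithm of
the support size. Suppose that $X$ and $Y$ have $n$ states, that $f$ is generic
(Definition~\ref{def:generic} below), and that the distributions of $X$ and $E$
are drawn uniformly from their simplices. The theorem says that almost surely
every reverse model has an $\tilde E$ with at least $n(n-1)$ states.

Later identifiability results in this framework concern Shannon entropy
\cite{Compton20,Compton22}; see \cite{Ni} for a recent survey. They hold with high
probability over a random $f$ when $n$ is large, and do not contain the $H_0$
theorem. For a different class of categorical models, \cite{FO} proves
identifiability by confining the reversible cases to the zero set of a polynomial,
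as \cite{KDVH} does.

The closest work is the original proof, which is the only proof of the $H_0$
theorem that we know of. It has three steps. First, a small reverse model forces
one of finitely many linear relations among the probabilities $p(x|y)$. Second,
none of these relations holds identically in the distributions of $X$ and $E$.
Third, each relation therefore holds only on a null set. The difficulty is in the
second step. There, \cite{KDVH} brings $n$ fractions to a common denominator and
extracts the coefficients of certain monomials in the probabilities of $X$. Each
coefficient is a sum of $n$ products of $n$ linear forms in the probabilities of
$E$, and cancellation among these products is ruled out by a case analysis of
their monomials.

\subsection{Our contributions}

We keep the three-step outline of \cite{KDVH} and give a different argument for
the second step. Suppose that $X$ is almost certainly $b$, with a rare alternative
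$a$, and that $E$ equals $k$ with even greater certainty. Suppose also that
$f(a,k)\ne f(b,k)$. An observer who sees $Y=f(a,k)$ concludes that $X=a$, because
the other explanation needs an unusual value of $E$. For any other observation,
$X=a$ would need an unusual value of $E$ as well, so the observer still believes
that $X=b$. We can thus switch the posterior at one value of $Y$ and leave it
unchanged at all the others. This lets us read off the coefficients of a linear
relation one at a time.

The outcome is as follows:
\begin{itemize}
\item We prove \cite[Theorem~1]{KDVH} without expanding any polynomial. The second
step becomes a comparison of two evaluations, and the first becomes a count of
equations and unknowns. No result of \cite{KDVH} is assumed.
\item With no extra work, we obtain the lower bound $m(n-1)+1$ when $X$ has $n$
states and $Y$ has $m$. This matches the known upper bound, and for $m=n$ it
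exceeds the original bound by one.
\end{itemize}

Some ingredients are borrowed. The original proof also uses genericity to pick a
state of $E$ that lies in one preimage and not in another. Limits of posteriors
under probabilities that vanish at different rates are familiar from game theory
\cite{KW}. Comparing a linear function at two neighboring vertices is a routine
way to find the dimension of a polytope.

\subsection{Background and Notation}

Write $[n]=\{1,\dots,n\}$. Throughout, $X\in[n]$ and $Y\in[m]$ have joint
distribution $p$, with $p_Y(y)>0$ for every $y$. We assume $n\ge2$, since the case
$n=1$ is trivial, and we put
\[
d=m(n-1).
\]
A \emph{reverse model with $r$ states} consists of a function
$g:[m]\times[r]\to[n]$ and a variable $\tilde E\in[r]$ with $\tilde E\ci Y$, such
that $(g(Y,\tilde E),Y)$ has distribution $p$. States of probability zero are
allowed, so a model with fewer than $r$ states can be padded to one with $r$
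states. Let $\kappa(X|Y)$ be the least $r$ for which a reverse model exists, and
define $\kappa(Y|X)$ symmetrically.

The simplex of distributions on $[n]$ is denoted by $\Delta_n$ and carries
Lebesgue measure in its first $n-1$ coordinates. We use one standard fact:
\emph{the zero set of a nonzero real polynomial has Lebesgue measure zero.} To see
this, regard the polynomial as a polynomial in its last variable. By induction,
some coefficient is nonzero for almost every value of the other variables. For
each such value there are finitely many roots, and Fubini's theorem applies.

\section{Reverse Models with a Small Exogenous Variable}

This section states the results. The proofs, except for that of the corollary, are
in the Appendix. For a real array $c$ on $[n]\times[m]$, define
\[
\Phi_c=\sum_{x,y}c(x,y)\,p(x|y)=\sum_y \Ex\big[c(X,y)\mid Y=y\big].
\]
A reverse model with $d$ states fixes the value of one such sum, whatever the
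distribution of $\tilde E$ may be.

\begin{lemma}[\textbf{Forced Linear Relation}]\label{lem:relation}
For each $g:[m]\times[d]\to[n]$ there are a number $\gamma$ and an array $c\neq0$,
with $c(n,y)=0$ for all $y$, such that $\Phi_c=\gamma$ whenever $p$ has a reverse
model with function $g$.
\end{lemma}

With one more state, every distribution can be represented. This is the
cardinality bound in the functional representation lemma \cite[Appendix~B]{EGK};
see also \cite[Lemma~2]{KDVH}. We need it only to see that our lower bound is
exact.

\begin{proposition}[\textbf{Upper Bound}]\label{prop:upper}
Every $p$ satisfies $\kappa(X|Y)\le d+1$.
\end{proposition}

\subsection{Identifiability from \texorpdfstring{$H_0$}{H0} entropy}

Now let $p$ come from a causal model $Y=f(X,E)$, where $E\in[\theta]$ and
$E\ci X$. The hypothesis on $f$ is that of \cite{KDVH}.

\begin{definition}[\textbf{Generic Function} \cite{KDVH}]\label{def:generic}
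For $f:[n]\times[\theta]\to[m]$, put $S_{y,x}=\{e: f(x,e)=y\}$. We call $f$
generic if, for every $y$, the sets $S_{y,1},\dots,S_{y,n}$ are nonempty and
pairwise distinct.
\end{definition}

Let $u\in\Delta_n$ and $v\in\Delta_\theta$ be the distributions of $X$ and $E$,
and write $v(S)=\sum_{e\in S}v_e$. Let $\Omega$ be the set of pairs $(u,v)$ in
which every $v_e$ is positive. Entries of $u$ may vanish. If $f$ is generic, then
on $\Omega$ we have
\begin{equation}\label{eq:bayes}
p_Y(y)=\sum_z u_z\,v(S_{y,z})>0,
\qquad
p(x|y)=\frac{u_x\,v(S_{y,x})}{\sum_z u_z\,v(S_{y,z})}.
\end{equation}
Thus $\Phi_c$ is a function on $\Omega$. The posteriors in \eqref{eq:bayes} depend
on only $n+\theta-2$ parameters, which may be far fewer than $d$. Nevertheless,
the only linear relations that they satisfy identically are those implied by
$\sum_x p(x|y)=1$.

\begin{lemma}[\textbf{Only Trivial Identities}]\label{lem:switch}
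If $f$ is generic and $\Phi_c$ is constant on $\Omega$, then $c(a,y)=c(b,y)$ for
all $a,b\in[n]$ and $y\in[m]$.
\end{lemma}

An example shows how the proof works. Let $Y=X+E \bmod 3$ on the states $0,1,2$,
and take $u\propto(1,t,0)$ and $v\propto(t^2,1,1)$. With rows indexed by $x$ and
columns by $y$,
\[
\big[p(x,y)\big]\propto
\begin{pmatrix} t^2&1&1\\ t&t^3&t\\ 0&0&0\end{pmatrix},
\qquad\text{so}\qquad
\big[p(x|y)\big]\xrightarrow[t\to\infty]{}
\begin{pmatrix} 1&0&0\\ 0&1&1\\ 0&0&0\end{pmatrix}.
\]
The choice $u=(0,1,0)$ gives the same matrix, except that the $1$ in the first
column moves down one row. If $\Phi_c$ is constant, this forces $c(0,0)=c(1,0)$.

Lemmas~\ref{lem:relation} and~\ref{lem:switch} together give the main result.

\begin{theorem}[\textbf{Identifiability}]\label{thm:main}
Let $f:[n]\times[\theta]\to[m]$ be generic, and let $Y=f(X,E)$ with independent
$X\sim u$ and $E\sim v$. For almost every $(u,v)\in\Delta_n\times\Delta_\theta$,
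every $\tilde E\ci Y$ such that $X=g(Y,\tilde E)$ for some function $g$ has
support size at least $m(n-1)+1$.
\end{theorem}

In particular, the conclusion holds with probability $1$ when $u$ and $v$ are
drawn uniformly, or from any joint density. Taking $m=n$ gives
\cite[Theorem~1]{KDVH}, with $n(n-1)+1$ in place of $n(n-1)$. By
Proposition~\ref{prop:upper}, we have $\kappa(X|Y)=m(n-1)+1$ almost everywhere.
The guarantee for the inference rule of \cite{KDVH} follows as well.

\begin{corollary}\label{cor:rule}
In the setting of Theorem~\ref{thm:main}, suppose that $\theta\le n(m-1)$. Then
for almost every $(u,v)$,
\[
n+\kappa(Y|X)<m+\kappa(X|Y).
\]
\end{corollary}

\begin{proof}
The true model shows that the left side is at most $n+\theta\le nm$. By
Theorem~\ref{thm:main}, the right side is almost everywhere at least
$m+m(n-1)+1=nm+1$.
\end{proof}

The corresponding statement in \cite{KDVH} requires $\theta<n(m-1)$. The
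difference matters for binary variables, where a generic $f$ has $\theta\ge2$ and
the strict inequality never holds. Corollary~\ref{cor:rule} does apply to
$Y=X\oplus E$, which uses two exogenous states and almost surely needs three in
reverse.

\newpage
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:relation}}

Set $c(n,y)=0$ for all $y$, and treat $\gamma$ and the other $d$ entries of $c$ as
unknowns. The $d$ homogeneous linear equations
\[
\sum_y c\big(g(y,j),y\big)=\gamma,\qquad j\in[d],
\]
in these $d+1$ unknowns have a nonzero solution. In it $c\ne0$, because $c=0$
would force $\gamma=0$. In a reverse model with function $g$, the independence of
$\tilde E$ and $Y$ gives
$\Phi_c=\sum_y\Ex\big[c(g(y,\tilde E),y)\big]=\gamma$. \qed

\subsection{Proof of Lemma \ref{lem:switch}}

Suppose that $\Phi_c=\gamma$ on $\Omega$, and fix $y_0$ and $a\ne b$. Since
$S_{y_0,a}\ne S_{y_0,b}$, after exchanging $a$ and $b$ if necessary there is a
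state $k$ with $f(a,k)=y_0\ne f(b,k)$.

First put all the mass of $u$ on $b$. Then $p(b|y)=1$ for every $y$, so
\begin{equation}\label{eq:first}
\gamma=\sum_y c(b,y).
\end{equation}

The posteriors in \eqref{eq:bayes} do not change when $u$ or $v$ is rescaled, so
we may use unnormalized weights. For $t\ge1$, take $u_a=1$, $u_b=t$ and all other
$u_x=0$, and take $v_k=t^2$ and all other $v_e=1$. Every set $S_{y,x}$ is
nonempty, so it has weight at least $1$. Its weight is at least $t^2$ if
$f(x,k)=y$, and at most $\theta$ otherwise. Hence
\[
\frac{p(a|y)}{p(b|y)}=\frac{v(S_{y,a})}{t\,v(S_{y,b})}\quad
\begin{cases}
\ \ge t/\theta & \text{if } y=y_0,\\
\ \le \theta/t & \text{if } y\ne y_0.
\end{cases}
\]
Since $p(a|y)+p(b|y)=1$, letting $t\to\infty$ in $\Phi_c=\gamma$ gives
\begin{equation}\label{eq:second}
\gamma=c(a,y_0)+\sum_{y\ne y_0}c(b,y).
\end{equation}
Subtracting \eqref{eq:first} from \eqref{eq:second} yields
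$c(a,y_0)=c(b,y_0)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix $g:[m]\times[d]\to[n]$, and take $c$ and $\gamma$ from
Lemma~\ref{lem:relation}. For some $x,y$ we have $c(x,y)\ne0=c(n,y)$, so $\Phi_c$
is not constant on $\Omega$ by Lemma~\ref{lem:switch}. By \eqref{eq:bayes}, the
product
\[
(\Phi_c-\gamma)\prod_y p_Y(y)
\]
is therefore a nonzero polynomial in $u_1,\dots,u_{n-1},v_1,\dots,v_{\theta-1}$,
and its zero set is null. By Lemma~\ref{lem:relation}, this zero set contains
every $(u,v)\in\Omega$ that admits a reverse model with function $g$. There are
finitely many functions $g$, and the complement of $\Omega$ is null. So almost
every $(u,v)$ admits no reverse model with $d$ or fewer states. \qed

\subsection{Proof of Proposition \ref{prop:upper}}

We recall the standard construction. Put $F_y(x)=\sum_{z\le x}p(z|y)$. The $d$
numbers $F_y(x)$ with $x<n$ cut $[0,1)$ into at most $d+1$ intervals, each closed
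on the left and open on the right. Let $U$ be uniform on $[0,1)$ and independent
of $Y$, and let $\tilde E$ be the index of the interval that contains $U$. The
least $x$ with $U<F_Y(x)$ is a function of $(Y,\tilde E)$, and its distribution
given $Y=y$ is $p(\cdot\,|y)$. \qed

\end{document}
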